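# Sparse Recovery under the $\ell_p$ Null Space Property Is Hard for Every $0<p<1$ Unless NP = RP

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $\ell_p$ null space property characterizes exact sparse recovery by $\ell_p$ minimization, from one or from several measurement vectors. For $p=1$ it leads to a polynomial time algorithm. We prove that for every fixed $p\in(0,1)$ it leads to none, unless NP = RP. For any $\eta>0$, recovering a vector with at most $m^\eta$ nonzero entries from $m$ exact measurements is hard in the worst case, even when the matrix is promised to have the $\ell_p$ null space property of every order below $m^{1-\eta}$. We also locate the boundary of tractability in terms of the null space constant. Linear programming succeeds when the constant is below $m^{-(1-p)}$, and unless NP = RP no polynomial time algorithm can lower the exponent $1-p$.

## 1 Introduction

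Let $A$ be a real sensing matrix of size $m\times N$ with $m\ll N$. In sparse recovery from multiple measurement vectors, one observes $\mathbf b^{(i)}=A\mathbf x^{(i)}$ for $i=1,\dots,r$, where the unknown vectors $\mathbf x^{(i)}=(x_{i,1},\dots,x_{i,N})^T$ are supported in a common set of at most $s$ indices. For $0<p\le1$, a standard way to look for them is to

$$\text{minimize }\ \sum_{j=1}^N\big(x_{1,j}^2+\dots+x_{r,j}^2\big)^{p/2}\quad\text{subject to }A\mathbf x^{(i)}=\mathbf b^{(i)},\ i=1,\dots,r. \tag{1}$$

For $r=1$ this is $\ell_p$ minimization. Its success depends only on the null space $N(A)$ (cf. [15]). The *null space constant* $\theta_p(A,s)$ is the least $\theta\in[0,\infty]$ such that

$$\|\mathbf u_S\|_p^p\le\theta\,\|\mathbf u_{S^c}\|_p^p\qquad\text{for all }\mathbf u\in N(A)\text{ and }|S|\le s.$$

The condition $\theta_p(A,s)<1$ is the $\ell_p$ *null space property* of order $s$. Answering questions of Foucart and Gribonval [10], Lai and Liu [20] showed that it governs (1) for every $r$.

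**Theorem 1.1 ([20])** *Let $0<p\le1$ and $r\ge1$. Every jointly $s$-sparse family of $r$ vectors is uniquely recovered by (1) if and only if $\theta_p(A,s)<1$.*

The reason for taking $p<1$ is that less is then required of $A$ (cf. [7], [11]). As $p\to0$, little more than uniqueness of the sparse solution is needed.

**Theorem 1.2 ([20])** *If every $2s+1$ columns of $A$ are linearly independent, then $\theta_p(A,s)<1$ for all sufficiently small $p>0$.*

For $p<1$ the program (1) is nonconvex, and Lai and Liu point out that its computation is less well understood. Guarantees for iterative methods, such as the one for $p<1$ in [8], typically need a starting point near the solution. It is therefore natural to ask whether Theorem 1.1 has an algorithmic counterpart. Is there a fixed $p<1$, however close to $1$, for which the promise $\theta_p(A,s)<1$ allows recovery in polynomial time by some method?

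The known hardness results do not decide this. Finding a sparsest solution is NP-hard [22], and so is $\ell_p$ minimization [14], but these results carry no promise on $N(A)$. The lower bounds in [16] and [21] concern sparse regression in terms of restricted condition numbers. Those in [6] and [5] concern estimating the sparsity or the distortion of a subspace. Closest in spirit is the work of Kudria and Luo [19], who prove that decoding lattices and binary codes within half the minimum distance is NP-hard under randomized reductions. The corresponding promise for real matrices is uniqueness of the sparse solution, and it yields the null space property only for a $p$ depending on the matrix, as in Theorem 1.2. To our knowledge, no NP-hardness result was known under the $\ell_p$ null space property for any fixed $p>0$.

Our main result covers all $p\in(0,1)$.

**Theorem 1.3** *Fix $p\in(0,1)$, $\eta\in(0,1/2)$ and a rational $\gamma\in(0,1)$. Suppose that a randomized polynomial time algorithm, given $A$, $s$ and $\mathbf b=A\mathbf x$, returns $\mathbf x$ with probability at least $2/3$ whenever the following hold:*

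*(a) $A$ is an $m\times N$ integer matrix with $m=\lfloor N^\gamma\rfloor$ and entries of absolute value at most $4$;*

*(b) $\mathbf x\in\{0,1\}^N$ has $s\le m^\eta$ nonzero entries;*

*(c) $\theta_p(A,k)\le\big(k/m^{1-\eta}\big)^{1-p}$ for all $1\le k\le m^{1-\eta}$.*

*Then NP = RP.*

By (c) and Theorem 1.1, the program (1) recovers every family of joint sparsity below $m^{1-\eta}$. No method can recover all vectors of sparsity above $m/2$. Thus $\ell_p$ minimization is nearly optimal on these matrices, while efficient algorithms fail already at sparsity $m^\eta$ unless NP = RP.

The hard instances satisfy $\theta_p(A,s)\le m^{-(1-2\eta)(1-p)}$. On the other hand, linear programming succeeds as soon as $\theta_p(A,s)<m^{-(1-p)}$, so the exponent is sharp. The theorem is a worst case statement and makes no claim about random sensing matrices.

We prove Theorem 1.3 in §2. In §3 we give the matching condition for efficient recovery and extend the hardness to multiple measurement vectors of almost full rank.

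## 2 The Proof of Theorem 1.3

The proof has four parts. We first show that evaluating polynomials at certain random points almost preserves the $\ell_1$ norm of sparse signed measures. We then glue nearly consistent local measures into a global one, with an error bound that does not grow with their sparsity. This Gluing Theorem is the main new step. In the third part we use it to encode a Boolean formula in a matrix. In the last part we deduce the null space property, and only there does $p$ appear.

Several ingredients come from earlier work. Lemma 2.1 is a form of the $\ell_1$ restricted isometry property of expanders [4]. Lemma 2.2 adapts the differential equation method of Kalev and Ta-Shma [18]. The use of three directions in Lemma 2.3 follows the testing of product codes [3]. Writing consistency of labels as linear equations goes back to [1], and shortening labels by composition goes back to [2]. For recent direct reductions from 3SAT to the closest vector problem, see the exposition [12].

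**Part 1. Lossless evaluation.** A *measure* is a finitely supported real function $\nu$ on a set. It may take both signs. It is *$t$-sparse* if its support has at most $t$ points. Throughout this section $\|\cdot\|$ is the $\ell_1$ norm. For a map $\pi$, put

$$(\pi\nu)(c)=\sum_{\pi(a)=c}\nu(a),\qquad \operatorname{loss}(\nu,\pi)=\|\nu\|-\sum_c\max_{\pi(a)=c}|\nu(a)|.$$

Then $\|\nu\|-2\operatorname{loss}(\nu,\pi)\le\|\pi\nu\|\le\|\nu\|$.

A random map $\pi$ is *$(t,\varepsilon)$-lossless* on a set if $\mathbb E|\pi(Z)|\ge(1-\varepsilon)|Z|$ for every subset $Z$ with $|Z|\le t$. When independent lossless maps are composed, their values of $\varepsilon$ add. For $0<\beta\le\infty$, write $\|\nu\|_{(\beta)}=\sum_a\min(|\nu(a)|,\beta)$.

**Lemma 2.1** *If $\pi$ is $(t,\varepsilon)$-lossless and $\nu$ is $t$-sparse, then*

$$\mathbb E\operatorname{loss}(\nu,\pi)\le\varepsilon\|\nu\|,\qquad \mathbb E\|\pi\nu\|_{(\beta)}\ge(1-2\varepsilon)\|\nu\|_{(\beta)}.$$

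**Proof.** With $Z_x=\{a:|\nu(a)|>x\}$ we have $\operatorname{loss}(\nu,\pi)=\int_0^\infty(|Z_x|-|\pi(Z_x)|)\,dx$. This gives the first bound. Let $f=\min(|\nu|,\beta)$. Subadditivity of $\min(|\cdot|,\beta)$, applied in each fiber, gives $\|\pi\nu\|_{(\beta)}\ge\|f\|-2\operatorname{loss}(f,\pi)$. Now apply the first bound to $f$. ∎

Fix positive integers $d\ge2$, $h\ge2$, $e$, $w$, $D$, $t_*$ and a prime $q$. Put $\Delta=de$, $W=w+2\Delta$ and $\varepsilon=1/(10^4h\Delta)$. We assume that

$$\binom{e+D}{e}>t_*(DW+1),\qquad q\ge dDW/\varepsilon. \tag{2}$$

Let $R=\mathbb F_q[X]$, and let $\alpha_y=(X-y)^e\in R$ for $y\in\mathbb F_q$. We work with polynomials $P\in R[T_1,\dots,T_h]$ of degree less than $d$ in each $T_i$.

The substitution $T_i=(X-Y_i)^e$ sends $P$ injectively to a polynomial $\widehat P\in\mathbb F_q[X,Y_1,\dots,Y_h]$ of degree at most $\Delta$ in each $Y_i$. A polynomial has the form $\widehat P$ exactly when, for each $i$,

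$$\text{after substituting }Y_i=X-U,\text{ only the powers }U^{ej},\ 0\le j<d,\text{ of }U\text{ occur.} \tag{3}$$

The *height* of $P$ is $\deg_X\widehat P$. Setting $T_i=\alpha_y$ amounts to setting $Y_i=y$, so it does not increase the height. The substitution in (3) shows that taking the coefficient of $T_i^j$ increases the height by at most $\Delta$. Hence the same is true of setting $T_i$ equal to an element of $\mathbb F_q$.

**Lemma 2.2** *For uniform $y\in\mathbb F_q$, the evaluation $T_i=\alpha_y$ is $(t_*,\varepsilon)$-lossless on the polynomials of height at most $w+\Delta$.*

**Proof.** Let $\mathbb K=\mathbb F_q(Y_j:j\ne i)$. We claim that any set $Z\subset\mathbb K[X]$ of at most $t_*$ polynomials of degree at most $W$ has an ordering with the following property. For each $f\in Z$, there are at most $DW$ values of $y$ for which $f$ is congruent modulo $(X-y)^e$ to a later element.

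Assume $Z$ is nonempty. By (2) and a dimension count, there is a nonzero $Q\in\mathbb K[V_0,\dots,V_{e-1}]$ of total degree at most $D$ with $Q(f,f',\dots,f^{(e-1)})=0$ for all $f\in Z$. Choose $Q$ of least degree. It is not constant. Let $V_j$ be the last variable occurring in it. Since $q>D$, the derivative $\partial_jQ$ is nonzero. By minimality there is $f\in Z$ for which

$$G=(\partial_jQ)(f,f',\dots,f^{(e-1)})\ne0.$$

Suppose that $g\in Z\setminus\{f\}$ and that $g-f$ vanishes at $y$ to exact order $k\ge e$. Since $k\le W<q$, its $l$-th derivative vanishes there to exact order $k-l\ge1$ for $l\le j$. Expanding $Q$ gives

$$0=Q(g,g',\dots)-Q(f,f',\dots)\equiv G\cdot(g-f)^{(j)}\pmod{(X-y)^{k-j+1}}.$$

Thus $y$ is one of the at most $DW$ roots of $G$. Put $f$ first and repeat with $Z\setminus\{f\}$. This proves the claim.

Now take a set of at most $t_*$ polynomials $P=\sum_{j<d}a_jT_i^j$ of height at most $w+\Delta$. For each $j$, order the set of coefficients $\widehat a_j\in\mathbb K[X]$ by the claim. Order the polynomials $P$ lexicographically, starting from $j=0$. If two of them agree at $T_i=\alpha_y$, then their first differing coefficients are congruent modulo $(X-y)^e$. So each $P$ collides with a later polynomial for at most $dDW\le\varepsilon q$ values of $y$. The size of the image is the number of polynomials that collide with no later one, and the lemma follows. ∎

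We shall often evaluate several variables at independent random points $\alpha_y$. This is $(t_*,1/8)$-lossless on polynomials of height at most $w+\Delta$, because $h\varepsilon\le1/8$. Moreover, the $\alpha_y$ are $q$ distinct elements of the domain $R$. Hence a nonzero polynomial becomes zero under such an evaluation with probability at most $hd/q\le1/4$.

**Part 2. Gluing.** Let $H=\{0,\dots,d-1\}\subset\mathbb F_q$. A *flat* $F$ assigns values from $\{\alpha_y:y\in\mathbb F_q\}\cup H$ to some of the variables $T_i$. The others are *free*, and their number is $\dim F$. A *facet* of $F$ assigns a value to one more variable.

Let $\rho_F$ denote substitution of the assigned values. Let $\Lambda_F$ be the finite set of polynomials in the free variables of height at most $w$. We write $\Lambda$ when all variables are free, and $\rho_{i,y}$ for the substitution $T_i=\alpha_y$.

For the next two lemmas, fix a flat $F$ with at least three free variables, named $T_1,T_2,T_3$. A *family* $\nu$ consists of measures $\nu_{i,y}$, for $i=1,2,3$ and $y\in\mathbb F_q$, on the sets $\Lambda_{F'}$ of the facets $F'$ given by $T_i=\alpha_y$. It is *$\delta$-compatible* if

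$$\|\rho_{j,y'}\nu_{i,y}-\rho_{i,y}\nu_{j,y'}\|\le\delta\qquad\text{for all }i\ne j\text{ and all }y,y'.$$

Put $\|\nu\|_{\max}=\max_{i,y}\|\nu_{i,y}\|$. A measure $\mu$ on $\Lambda_F$ gives the $0$-compatible family $\rho\mu=(\rho_{i,y}\mu)$.

**Lemma 2.3** *Let $\nu$ be a $\delta$-compatible family of $t$-sparse measures, with $2t\le t_*$. There is a $t$-sparse measure $\mu$ on $\Lambda_F$ such that*

$$\|\nu-\rho\mu\|_{\max}\le120\Delta\delta+\tfrac1{10}\|\nu\|_{\max}.$$

**Proof.** Given a surjection $\pi$ of finite sets and a measure $\sigma$, a *lift* for $(\sigma,\pi)$ is a right inverse $\lambda$ of $\pi$ that picks in each fiber a point where $|\sigma|$ is largest. The points not picked have $|\sigma|$-mass $\operatorname{loss}(\sigma,\pi)$. Hence both $\|\lambda\pi\sigma-\sigma\|$ and $\|\lambda\pi|\sigma|-|\sigma|\|$ are at most $2\operatorname{loss}(\sigma,\pi)$.

Say that a map $\varphi$ *carries* $\sigma$ to $\sigma'$ with error $x$ if $\|\varphi|\sigma|-|\sigma'|\|\le x$. Errors add under composition. Since $\|\pi|\sigma|-|\pi\sigma|\|=\|\sigma\|-\|\pi\sigma\|$, we have two rules:

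- if $\|\pi\sigma-\sigma'\|\le\delta$, then $\pi$ carries $\sigma$ to $\sigma'$ with error $\delta+2\operatorname{loss}(\sigma,\pi)$;
- a lift carries $\pi\sigma$ to $\sigma$ with error $4\operatorname{loss}(\sigma,\pi)$.

Choose $y,b,c\in\mathbb F_q$ independently and uniformly, and put $\tau=\nu_{2,b}$. The map $\rho_{2,b}$ is onto, since it fixes polynomials free of $T_2$. Let $\lambda_y$ and $\lambda'_c$ be lifts for $(\nu_{1,y},\rho_{2,b})$ and $(\nu_{3,c},\rho_{2,b})$. Define

$$\Phi_y=\lambda_y\rho_{1,y},\qquad\varphi_{y,c}=\rho_{3,c}\Phi_y,\qquad\psi_{y,c}=\rho_{1,y}\lambda'_c\rho_{3,c}.$$

The last two maps carry $\tau$ to $\omega=\rho_{3,c}\nu_{1,y}$ along the respective chains

$$\tau\to\rho_{2,b}\nu_{1,y}\to\nu_{1,y}\to\omega,\qquad\tau\to\rho_{2,b}\nu_{3,c}\to\nu_{3,c}\to\omega.$$

In every loss that occurs, the random evaluation is independent of the measure. So each loss has mean at most $\varepsilon\|\nu\|_{\max}$, and the two errors have means at most $\delta+8\varepsilon\|\nu\|_{\max}$ and $2\delta+8\varepsilon\|\nu\|_{\max}$.

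We also have $\rho_{2,b}\varphi_{y,c}=\rho_{1,y}\rho_{3,c}=\rho_{2,b}\psi_{y,c}$. Thus, if $\varphi_{y,c}(g)\ne\psi_{y,c}(g)$, at least one of these two points is not picked by a fixed lift for $(\omega,\rho_{2,b})$. The points not picked have $|\omega|$-mass $\operatorname{loss}(\omega,\rho_{2,b})$, and $\omega$ is independent of $b$. Therefore

$$\mathbb E\,|\tau|\big(\{g:\varphi_{y,c}(g)\ne\psi_{y,c}(g)\}\big)\le\chi:=3\delta+18\varepsilon\|\nu\|_{\max}. \tag{4}$$

Next choose, independently of $y,b,c$, a uniformly random tuple of distinct nodes $y_0,\dots,y_\Delta$. Identify each $P$ with $\widehat P$. Let $Z(g)$ be the polynomial of degree at most $\Delta$ in $Y_1$ that equals $\Phi_{y_j}(g)$ at $Y_1=y_j$ for every $j$. By Lagrange's formula, it has degree at most $w$ in $X$ and satisfies (3) for every $i\ne1$. Call $g$ *bad* if $Z(g)$ violates (3) for $i=1$, or if $Z(g)|_{Y_1=y}\ne\Phi_y(g)$. This notion does not involve $c$.

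Suppose that $\varphi_{y',c}(g)=\psi_{y',c}(g)$ for all $y'\in\{y_0,\dots,y_\Delta,y\}$. By uniqueness of interpolation, $Z(g)|_{Y_3=c}=\lambda'_c\rho_{3,c}(g)$. This polynomial satisfies (3) for $i=1$, and at $Y_1=y$ it equals $\rho_{3,c}\Phi_y(g)$.

If $g$ is bad, then either a coefficient forbidden by (3) or the difference $Z(g)|_{Y_1=y}-\Phi_y(g)$ is a nonzero polynomial of degree at most $\Delta$ in $Y_3$. In the situation just described it vanishes at $Y_3=c$. For bad $g$, that situation therefore occurs for at most $\Delta\le q/2$ values of $c$. By (4),

$$\mathbb E\,|\tau|(\{g\text{ bad}\})\le2(\Delta+2)\chi.$$

Let $\mu$ be the image under $Z$ of the restriction of $\tau$ to $\{g:Z(g)\in\Lambda_F\}$. It is $t$-sparse and depends only on $b$ and the nodes. We have

$$\|\rho_{1,y}\mu-\Phi_y\tau\|\le2|\tau|(\{g\text{ bad}\}),\qquad\|\Phi_y\tau-\nu_{1,y}\|\le\delta+2\operatorname{loss}(\nu_{1,y},\rho_{2,b}).$$

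So we can fix $b$ and the nodes such that $\nu'=\nu-\rho\mu$ satisfies $\mathbb E_y\|\nu'_{1,y}\|\le(4\Delta+9)\chi\le9\Delta\chi$.

The family $\nu'$ is $\delta$-compatible and its members are $2t$-sparse. For $i\ne j$, Lemma 2.1 gives

$$\|\nu'_{j,y'}\|\le2\,\mathbb E_y\|\rho_{i,y}\nu'_{j,y'}\|\le2\,\mathbb E_y\|\nu'_{i,y}\|+2\delta.$$

Use this first with $i=1$ and $j=2,3$, and then with $i=2$ and $j=1$. We get $\|\nu'\|_{\max}\le36\Delta\chi+6\delta$. The lemma follows, since $648\Delta\varepsilon\le1/10$. ∎

The term $\frac1{10}\|\nu\|_{\max}$ can be removed at a constant cost in sparsity.

**Lemma 2.4** *Let $\nu$ be a $\delta$-compatible family of $t$-sparse measures, with $10t\le t_*$. There is a $4t$-sparse measure $\mu$ on $\Lambda_F$ with $\|\nu-\rho\mu\|_{\max}\le1200\Delta\delta$.*

**Proof.** The families $\rho\mu$ with $\mu$ $4t$-sparse form a finite union of finite dimensional subspaces. So some $4t$-sparse $\mu$ minimizes $x=\|\nu-\rho\mu\|_{\max}$. Assume $x>0$. Lemma 2.3, applied to $\nu-\rho\mu$, yields a $9t$-sparse $\mu'$ with

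$$\|\nu-\rho\mu'\|_{\max}\le\kappa:=120\Delta\delta+x/10.$$

Put $\beta=\kappa/t$. For every $y$ we have $\|\rho_{1,y}\mu'\|_{(\beta)}\le\|\nu_{1,y}\|_{(\beta)}+\kappa\le2\kappa$. Lemma 2.1 gives $\|\mu'\|_{(\beta)}\le4\kappa$. Hence at most $4t$ entries of $\mu'$ have absolute value at least $\beta$, and the others have total mass at most $4\kappa$. Deleting the others and using minimality, we obtain $x\le5\kappa=600\Delta\delta+x/2$. ∎

**Theorem 2.1 (Gluing Theorem)** *Let $4^ht\le t_*$. For each flat $F$ with $\dim F\le2$, let $u_F$ be a $t$-sparse measure on $\Lambda_F$. Suppose that $\|\rho_{F'}u_F-u_{F'}\|\le\delta$ whenever $F'$ is a facet of $F$. Then there is a $4^ht$-sparse measure $\mu$ on $\Lambda$ such that*

$$\|\rho_F\mu-u_F\|\le(10^4\Delta)^h\delta\qquad\text{whenever }\dim F\le2.$$

**Proof.** Put $\delta_j=(5000\Delta)^{j-2}\delta$, and put $\mu_F=u_F$ for $\dim F\le2$. Suppose that $4^{j-2}t$-sparse measures $\mu_F$ on $\Lambda_F$ have been defined for $\dim F\le j$, with all facet errors at most $\delta_j$.

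Let $\dim F=j+1$, and name three of its free variables $T_1,T_2,T_3$. The measures on the facets $T_i=\alpha_y$ form a $2\delta_j$-compatible family. Lemma 2.4 gives a $4^{j-1}t$-sparse $\mu_F$ with error at most $2400\Delta\delta_j$ on these facets.

For any other facet $F'$, pick $i\in\{1,2\}$ such that $T_i$ is free in $F'$. Comparing with the measure on the facet $T_i=\alpha_y$ of $F'$ gives

$$\|\rho_{i,y}(\rho_{F'}\mu_F-\mu_{F'})\|\le(2400\Delta+2)\delta_j\qquad\text{for all }y.$$

The measure in parentheses is $t_*$-sparse and is supported on polynomials of height at most $w+\Delta$. By Lemmas 2.1 and 2.2, its norm is at most $\delta_{j+1}$. This completes the induction.

Let $\mu$ be the measure on the flat of dimension $h$. Summing errors along a chain of facets gives the bound $h\delta_h\le(10^4\Delta)^h\delta$. ∎

Because of cancellation, $\mu$ might charge polynomials that violate conditions imposed on the $u_F$. The next lemma controls this when a condition is checked on a lossless random flat.

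**Lemma 2.5** *Let $\mu$ be $t_*$-sparse, with $\|\rho_F\mu-u_F\|\le\kappa$ whenever $\dim F\le2$, and let $\mathcal B\subset\operatorname{supp}\mu$. Let $F$ be a random flat of dimension at most $2$ such that $\rho_F$ is $(t_*,1/8)$-lossless on $\operatorname{supp}\mu$. Let $E_F$ be a set on which $u_F$ vanishes. Suppose that $\rho_FP\in E_F$ with probability at least $3/4$ for each $P\in\mathcal B$, and never for $P\in\operatorname{supp}\mu\setminus\mathcal B$. Then $\|\mu|_{\mathcal B}\|\le2\kappa$.*

**Proof.** On $E_F$ the measure $\rho_F(\mu|_{\mathcal B})$ agrees with $\rho_F\mu$, so its mass there is at most $\kappa$. Its expected mass off $E_F$ is at most $\frac14\|\mu|_{\mathcal B}\|$. By Lemma 2.1, its expected total mass is at least $\frac34\|\mu|_{\mathcal B}\|$. ∎

We call one application of this lemma a *test*. After $J$ tests on the same $\mu$, we may delete all the sets $\mathcal B$ from $\mu$ and replace $\kappa$ by $(2J+1)\kappa$.

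**Part 3. Encoding a formula.** Let $\Psi$ be a 3-CNF formula with at most $n$ variables and at most $n$ clauses. The constructions below apply to any $\Psi$. In analyzing them, we assume that $\Psi$ has at most one satisfying assignment.

Fix integers $K\ge2$ and $C\ge1$, and take $n$ large in terms of both. Put

$$\ell=\lceil\log_2n\rceil,\qquad t_*=n^C,\qquad D=\ell^K,\qquad e=\Big\lceil\frac{(C+1)\log n}{(K-1)\log\ell}\Big\rceil\le\ell.$$

In all our applications $d$, $h$ and $w$ will be bounded by an absolute power of $\ell$. Hence $dW/\varepsilon\le\ell^{c_0}$ for an absolute constant $c_0$. Take a prime $q\in[\ell^{K+c_0},2\ell^{K+c_0}]$. Then (2) holds, because $\binom{e+D}e\ge(D/e)^e\ge n^{C+1}$. Also,

$$q^e=n^{(C+1)(K+c_0)/(K-1)+o(1)}. \tag{5}$$

We write $x\lesssim y$ if $x\le n^cy$, where $c$ may depend on $K$ but *not on $C$*.

A *system* has finitely many vertices $v$, each with a set $\Sigma_v$ of *labels*, which are binary strings of a common length. It also has *constraints* $(v,v',\pi,\pi')$, where $v\ne v'$ and $\pi,\pi'$ map $\Sigma_v,\Sigma_{v'}$ to strings of equal length. Its matrix $M$ acts on tuples $\mathbf u=(u_v)$ of measures on the label sets by

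$$M\mathbf u=(\pi u_v-\pi'u_{v'})_{(v,v',\pi,\pi')}.$$

A *solution* is a vector $\mathbf x$ with $M\mathbf x=0$ in which every $x_v$ is a unit point mass. The *size* of the system is the number of vertices and constraints; labels are not counted. The system has *cost* at most $G$ if each map, and membership in each label set, is given by a Boolean circuit with fan-in two and at most $G$ gates, counting inputs and outputs. Systems are specified by these circuits.

We call the system *faithful* if its size is $\lesssim1$ and there are an integer $t\gtrsim t_*$ and a vector $\mathbf x$ such that

$$\min_{c\in\mathbb R}\|\mathbf u-c\mathbf x\|\lesssim\|M\mathbf u\|\qquad\text{for all }t\text{-sparse }\mathbf u. \tag{6}$$

Here $\mathbf x$ is required to be a solution if $\Psi$ is satisfiable, and to be $0$ otherwise.

A faithful system can be changed so that each vertex lies in at most three constraints. Replace each vertex by a path of copies joined by identity constraints, and give each copy one of the old constraints. If a vector for the new system has total constraint error $\delta$, then the measures on all copies of a vertex are within $\delta$ of the first. So (6) is preserved, and the cost grows by at most a constant factor.

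A *flat system* has the flats of dimension at most $2$ as its vertices. Its label sets are subsets $\Sigma_F\subset\Lambda_F$, written as lists of coefficients. It has a constraint $(F,F',\rho_{F'},\mathrm{id})$ for each facet $F'$ of $F$.

**Lemma 2.6** *A faithful system of cost at most $\ell^{c_1}$, where $c_1$ is an absolute constant, can be constructed in polynomial time.*

**Proof.** Let $d=\ell$, $g=\lceil\log n/\log\ell\rceil$, $h=4g+1$ and $w=h\Delta$. Index the variables of $\Psi$ as $z_I$, $I\in H^g$, adding variables that are forced to be $0$. We allow repeated literals, so that each clause has exactly three. Name the polynomial variables $T_0$ and $T^{(0)},\dots,T^{(3)}$, where each block $T^{(j)}$ has $g$ variables.

Take the flat system whose labels are all elements of $\Lambda_F$, subject to three rules. In the rules, $c_j$ denotes the coefficient of $T_0^j$ in the label.

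1. Suppose that $T_0$ and one other variable $T_i$ are free, and the rest have values $\alpha_y$. Then $c_j=0$ for $j>3$, and $c_j$ involves $T_i$ only if $T_i$ is in block $j$.
2. Suppose that only $T_0$ is free, and all four blocks have the same value $(\alpha_{y_1},\dots,\alpha_{y_g})$. Then $c_0=c_1=c_2=c_3$.
3. Suppose that only $T_0$ is free, block $0$ has a value $(\alpha_{y_1},\dots,\alpha_{y_g})$, and the other blocks have values $I_1,I_2,I_3\in H^g$. Then $(c_1,c_2,c_3)\in\{0,1\}^3$, and this triple satisfies every clause whose variables are $z_{I_1},z_{I_2},z_{I_3}$ in that order.

There are at most $(q+d+1)^h=n^{O(K)}$ flats. Also $(10^4\Delta)^h=n^{O(1)}$ and $4^h=n^{o(1)}$. A label has at most $d^2(W+1)$ coefficients in $\mathbb F_q$, and $\log_2q\le\ell$. So the cost is bounded by an absolute power of $\ell$.

For an assignment $z$, let $f_z$ be the polynomial over $\mathbb F_q$ of degree less than $d$ in each of $g$ variables with $f_z(I)=z_I$ on $H^g$. Put

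$$P_z=\sum_{j=0}^3T_0^jf_z(T^{(j)}).$$

All restrictions of $P_z$ have height at most $w$. If $z$ satisfies $\Psi$, they obey the rules and define a solution $\mathbf x$.

Now let $\mathbf u$ be $\lfloor4^{-h}t_*\rfloor$-sparse and put $\delta=\|M\mathbf u\|$. Theorem 2.1 gives $\mu$ with error $\kappa\lesssim\delta$. We apply three rounds of tests. In each, the values $y$ are random and $E_F$ is the set of polynomials violating the rule in question.

For rule 1 there is one test for each $T_i$. A forbidden coefficient that is nonzero stays nonzero with probability at least $3/4$. After this round, $\mu$ is supported on polynomials $\sum_{j\le3}T_0^jf_j(T^{(j)})$.

On such polynomials, identifying the four blocks is injective and does not increase the height. Hence the random flat of rule 2 is lossless on them. One test leaves only polynomials with $f_0=f_1=f_2=f_3=f$.

The polynomial $f$ has height at most $w+\Delta$, and the flats of rule 3 reveal $c_0=f(\alpha_{y_1},\dots,\alpha_{y_g})$. So these flats are now lossless too. There is one test for each of the $d^{3g}\lesssim1$ triples $(I_1,I_2,I_3)$.

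After the last round, $\mu$ is supported on polynomials $P_z$ with $z$ satisfying $\Psi$, and its error is still $\lesssim\delta$. There is at most one such $z$. Summing over the flats gives (6). ∎

These labels are too long to be listed in polynomial time, so we shorten them.

**Lemma 2.7** *From a faithful system of cost $G\le\ell^{O(1)}$, one can construct in polynomial time a faithful system of cost at most $(\ell+G/\sqrt\ell)\,\ell^{o(1)}$. Each new label consists of $e+B+1$ elements of $\mathbb F_q$ and at most $2B$ bits, where $B=O(1+G/\sqrt\ell)$.*

**Proof.** We may assume that each vertex $v$ lies in at most three constraints. Combine its circuits into one circuit with $O(G)$ gates. Let $h_0=\lceil\sqrt\ell\rceil$ and $h=4h_0$. We record the computation on a label $\sigma$ in $h$ *chunks* of $B=O(1+G/h_0)$ bits each.

The first $h_0$ chunks hold the input and output values of every gate, with the values of each gate kept in a single chunk. The other chunks form three *ports* of $h_0$ chunks each, which hold the values at $\sigma$ of the maps at $v$. Unused bits are $0$.

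The records of labels $\sigma\in\Sigma_v$ are characterized by local conditions: gates are evaluated correctly, each copied bit equals its source, the membership output is $1$, and unused bits are $0$. Each condition involves at most two chunks. Only $O(B)$ conditions lie within a given pair of chunks.

Regard a chunk as a polynomial $b_i\in R$ of degree less than $B$ with coefficients in $\{0,1\}$, and put

$$P_{v,\sigma}=\sum_{i=1}^hb_iT_i.$$

Replace $v$ by a flat system with $d=2$ and $w=e+B$. The labels at $F$ are the polynomials

$$a+\sum_{i\text{ free}}b_iT_i,\qquad a\in R,\quad\deg a\le w,$$

where the $b_i$ are chunks satisfying all the conditions that involve only them. At the *origin*, the flat where every variable is $0$, we allow only the label $0$.

For each old constraint $(v,v',\pi,\pi')$ and each $(y_1,\dots,y_{h_0})\in\mathbb F_q^{h_0}$, add an identity constraint between two flats, one belonging to $v$ and one to $v'$. In each, the variables of the relevant port have the values $\alpha_{y_1},\dots,\alpha_{y_{h_0}}$ and all other variables are $0$.

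The number of flats per vertex is $n^{o(1)}$, as are $4^h$ and $(10^4\Delta)^h$. A restriction map needs one multiplication and one addition of polynomials of degree at most $w$. By fast polynomial multiplication [13, Chapter 8], this takes $w(\log w\log q)^{O(1)}=w\,\ell^{o(1)}$ gates. This proves the claims on size and cost.

If the old vector $\mathbf x$ is a solution with labels $\sigma_v$, then the restrictions of the polynomials $P_{v,\sigma_v}$ form a new solution $\mathbf x'$. Otherwise put $\mathbf x'=0$.

It remains to prove (6) for the new matrix $M'$. Let the old system have $V$ vertices and satisfy (6) with some $t\le t_*$. Let $\mathbf u'$ be $\lfloor t/(4^hV)\rfloor$-sparse, and put $\delta=\|M'\mathbf u'\|$.

For each $v$, apply Theorem 2.1 and then two rounds of tests on the random flats with two given free variables $T_i,T_j$. The first round removes polynomials having a monomial divisible by $T_iT_j$. The second removes those whose coefficients $b_i,b_j$ are not admissible chunks. We obtain a $\lfloor t/V\rfloor$-sparse measure $\mu_v$, with error $\lesssim\delta$ at all vertices replacing $v$. It is supported on polynomials $a+P_{v,\sigma}$ with $\sigma\in\Sigma_v$ and $\deg a\le w$.

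For each $a$, define a $t$-sparse vector $\mathbf u^a$ for the old system by

$$u^a_v(\sigma)=\mu_v(a+P_{v,\sigma}).$$

Consider an old constraint. In $\mu_v$ and $\mu_{v'}$, set all variables outside its ports to $0$, and identify the two ports. The difference of the resulting measures has norm $\sum_a\|\pi u_v^a-\pi'u_{v'}^a\|$. It is $t_*$-sparse and is supported on polynomials of height at most $w$. By the added constraints, each of its evaluations at $(\alpha_{y_1},\dots,\alpha_{y_{h_0}})$ has norm $\lesssim\delta$. Lemmas 2.1 and 2.2 therefore give $\sum_a\|M\mathbf u^a\|\lesssim\delta$. By (6) for the old system, there are scalars $c_a$ with

$$\sum_a\|\mathbf u^a-c_a\mathbf x\|\lesssim\delta. \tag{7}$$

If $\mathbf x=0$, this gives $\|\mu_v\|\lesssim\delta$ for all $v$, and hence $\|\mathbf u'\|\lesssim\delta$.

Otherwise, the condition at the origin gives $\sum_{a\ne0}|\sum_\sigma u_v^a(\sigma)|\lesssim\delta$. Together with (7), this yields $\sum_{a\ne0}|c_a|\lesssim\delta$. Let $c$ be the scalar belonging to $a=0$. Then each $\mu_v$ is within $\lesssim\delta$ of $c$ times the point mass at $P_{v,\sigma_v}$. Hence $\|\mathbf u'-c\mathbf x'\|\lesssim\delta$. ∎

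**Theorem 2.2** *Fix $\xi\in(0,1/2)$. From $\Psi$ one can compute, in deterministic polynomial time, integers $N\ge n$ and $s\le N^\xi$, a vector $\mathbf b_0$, and a matrix $A_0$ with $N$ columns. The entries of $A_0$ lie in $\{0,\pm1\}$, each column has at most four nonzero entries, and the following hold.*

*(i) If $\Psi$ has exactly one satisfying assignment, then $A_0\mathbf x=\mathbf b_0$ for some $\mathbf x\in\{0,1\}^N$ with $s$ nonzero entries, and*

$$\|\mathbf u\|\le N^\xi\|A_0\mathbf u\|\qquad\text{for all }N^{1-\xi}\text{-sparse }\mathbf u. \tag{8}$$

*(ii) If $\Psi$ is unsatisfiable, then $A_0\mathbf u=\mathbf b_0$ has no $N^{1-\xi}$-sparse solution.*

**Proof.** Start from Lemma 2.6. Each application of Lemma 2.7 replaces the cost $G$ by at most $\max(G\ell^{-1/3},\ell^{7/6})$. After a number of applications bounded by an absolute constant, the cost is at most $\ell^{7/6}$. Apply the lemma once more, now with $B=O(\ell^{2/3})$. Then arrange that each vertex lies in at most three constraints.

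Every label set now has at most $q^{e+B+1}4^B=q^en^{o(1)}$ elements. Labels and their images have $O(\log n)$ bits, so $M$ can be written down in polynomial time. Each column of $M$ has at most three nonzero entries, all equal to $\pm1$. Let $s$ be the number of vertices.

Fix a vertex $v_0$, and form $A_0$ by appending to $M$ the row $\mathbf u\mapsto\sum_\sigma u_{v_0}(\sigma)$. Let $\mathbf b_0$ be $1$ in this row and $0$ elsewhere.

In case (i), $A_0\mathbf x=\mathbf b_0$. The minimizing scalar in (6) satisfies

$$|c|\le\Big|\sum_\sigma u_{v_0}(\sigma)\Big|+\|\mathbf u-c\mathbf x\|\lesssim\|A_0\mathbf u\|.$$

Since $\|\mathbf x\|=s\lesssim1$, we get $\|\mathbf u\|\lesssim\|A_0\mathbf u\|$ for all $t$-sparse $\mathbf u$. In case (ii), (6) forces a $t$-sparse solution of $A_0\mathbf u=\mathbf b_0$ to be $0$, which is impossible.

Choose $c_K\ge1$, depending only on $K$, that exceeds by at least one all the exponents hidden in $\lesssim$. Then $t\ge n^{C-c_K}$. By (5), there are at most $N=n^{C'}$ columns, where

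$$C'=\Big\lceil\frac{(C+1)(K+c_0)}{K-1}+c_K\Big\rceil.$$

Take the direct sum of $A_0$ with an identity matrix to obtain exactly $N$ columns, and extend $\mathbf x$ and $\mathbf b_0$ by zeros. Choosing first $K$ and then $C$ large gives $c_K\le\xi C'$ and $C-c_K\ge(1-\xi)C'$. ∎

**Part 4. The null space property.** We can now prove Theorem 1.3. Choose a rational $\xi>0$ with

$$\xi<\gamma\eta,\qquad\xi p/\gamma<(\eta-\xi)(1-p). \tag{9}$$

Apply Theorem 2.2, and put $m=\lfloor N^\gamma\rfloor$ and $t=\lceil m^{1-\xi}\rceil$. As before, $n$ is assumed large.

To reduce the number of rows we use the expanders of Guruswami, Umans and Vadhan [17]. For fixed $\xi>0$ and any $k\le m_0$, they give in polynomial time $D'=(\log m_0)^{O(1)}$ maps from $\{1,\dots,m_0\}$ to a set of size at most $D'^2k^{1+\xi}$, a random one of which is $(k,1/4)$-lossless.

Apply this with $k=4t$ to the $m_0=N^{O(1)}$ rows of $A_0$, adding zero rows first if necessary. Let $\Gamma$ be the zero-one matrix that lists the images of a measure under all $D'$ maps. By Lemma 2.1, $\|\Gamma\nu\|\ge\frac12D'\|\nu\|$ for $4t$-sparse $\nu$, while $\|\Gamma\nu\|\le D'\|\nu\|$ always. The matrix $\Gamma$ has at most $m^{1-\xi^2+o(1)}$ rows, and we add zero rows to reach $m$. Put

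$$A=\Gamma A_0,\qquad\mathbf b=\Gamma\mathbf b_0.$$

Suppose that $\Psi$ has exactly one satisfying assignment. Then $\mathbf b=A\mathbf x$, and (a) and (b) hold. To prove (c), let $\mathbf u\in N(A)$ and let $S_0$ index its $t$ largest entries in absolute value. The vector $A_0\mathbf u_{S_0}$ is $4t$-sparse, so (8) gives

$$\|\mathbf u_{S_0}\|\le\frac{2N^\xi}{D'}\|A\mathbf u_{S_0}\|=\frac{2N^\xi}{D'}\|A\mathbf u_{S_0^c}\|\le8N^\xi\|\mathbf u_{S_0^c}\|.$$

Every entry outside $S_0$ has absolute value at most $t^{-1/p}\|\mathbf u\|_p$. Hence $\|\mathbf u_{S_0^c}\|\le t^{1-1/p}\|\mathbf u\|_p$. For $|S|\le k\le m^{1-\eta}$, Hölder's inequality and (9) now give

$$\|\mathbf u_S\|_p^p\le k^{1-p}\|\mathbf u_{S_0}\|^p\le(8N^\xi)^p\Big(\frac kt\Big)^{1-p}\|\mathbf u\|_p^p\le\frac12\Big(\frac k{m^{1-\eta}}\Big)^{1-p}\|\mathbf u\|_p^p.$$

In particular $\|\mathbf u\|_p^p\le2\|\mathbf u_{S^c}\|_p^p$, and (c) follows.

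Finally, Valiant and Vazirani [23] give a randomized polynomial time map from formulas to formulas $\Psi$ with two properties. Unsatisfiable formulas remain unsatisfiable. A satisfiable formula acquires exactly one satisfying assignment with probability at least inverse polynomial. We may take $\Psi$ in 3-CNF, since introducing a variable for each gate preserves the number of satisfying assignments.

Run the supposed algorithm on the instance $(A,s,\mathbf b)$ built from $\Psi$, stopping at its time bound. Accept if it returns an $s$-sparse solution of $A_0\mathbf x=\mathbf b_0$. By Theorem 2.2(ii), an unsatisfiable formula is never accepted. A satisfiable formula is accepted with probability at least inverse polynomial. Repetition puts SAT in RP, so NP = RP. This completes the proof of Theorem 1.3. ∎

## 3 A Condition for the Exact Recovery in Polynomial Time

We now show that the bound on the null space constant in Theorem 1.3 is essentially the strongest possible. The argument is elementary.

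**Theorem 3.1** *Let $A$ have $m$ rows and let $0<p<1$. If $\theta_p(A,s)<m^{-(1-p)}$, then $\ell_1$ minimization uniquely recovers every $s$-sparse vector. Consequently the convex program (1) with exponent $1$ recovers every jointly $s$-sparse family.*

**Proof.** Let $\mathbf x$ be supported in $S$, with $|S|\le s$. The $\ell_1$ minimizers subject to $A\mathbf z=A\mathbf x$ form a polytope. Let $\mathbf z$ be one of its vertices. If a nonzero $\mathbf v\in N(A)$ were supported in the support of $\mathbf z$, the $\ell_1$ norm would be affine near $\mathbf z$ in the direction $\mathbf v$. It would then be constant in that direction, contradicting the choice of $\mathbf z$. So $\mathbf z$ has at most $m$ nonzero entries.

Suppose that $\mathbf u=\mathbf x-\mathbf z\ne0$. Then $\mathbf u_{S^c}\ne0$ because $\theta_p(A,s)$ is finite, and $\mathbf u_{S^c}$ has at most $m$ nonzero entries. Hence

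$$\|\mathbf u_S\|_1\le\|\mathbf u_S\|_p<m^{1-1/p}\|\mathbf u_{S^c}\|_p\le\|\mathbf u_{S^c}\|_1.$$

This gives $\|\mathbf z\|_1\ge\|\mathbf x\|_1-\|\mathbf u_S\|_1+\|\mathbf u_{S^c}\|_1>\|\mathbf x\|_1$, a contradiction. So $\mathbf x$ is the only vertex. The last assertion follows from Theorem 1.1. ∎

Thus, for fixed $p\in(0,1)$ and $a\ge0$, recovery of $s$-sparse vectors under the promise $\theta_p(A,s)<m^{-a}$ is solved by linear programming when $a\ge1-p$. When $a<1-p$, Theorem 1.3 with small $\eta$ shows that it has no randomized polynomial time algorithm unless NP = RP.

We close by returning to multiple measurement vectors. Write $X=[\mathbf x^{(1)},\dots,\mathbf x^{(r)}]$, and suppose that $X$ has $s$ nonzero rows and $\theta_p(A,s)<1$. If $X$ has rank $s$, recovery is easy: the support consists of the columns of $A$ that lie in the range of $AX$ (cf. [9]). A small defect in the rank already restores the hardness.

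**Theorem 3.2** *Fix $p\in(0,1)$ and $\zeta>0$. Unless NP = RP, no randomized polynomial time algorithm recovers $X$ from $A$, $s$ and $AX$ for all integer matrices $A$ and $X$ such that $X$ has $s$ nonzero rows, $\operatorname{rank}X\ge s-s^\zeta$, and $\theta_p(A,s)<1$.*

**Proof.** Choose $\eta\in(0,1/2)$ with $\eta<\zeta(1-2\eta)$. Take an instance $(A,\mathbf x)$ of Theorem 1.3 with $m$ large and with sparsity $s_0\ge1$. Put

$$r=\lceil m^{1-2\eta}\rceil,\qquad A'=A\oplus I_{r-1},\qquad X=\mathbf x\oplus I_{r-1}.$$

Then $X$ has rank $r$ and has $s=s_0+r-1<m^{1-\eta}$ nonzero rows. Moreover $s-r<m^\eta\le s^\zeta$. Since $N(A')=N(A)\oplus\{0\}$, condition (c) gives $\theta_p(A',s)<1$. The matrix $A'X$ is determined by $A\mathbf x$, and recovering $X$ recovers $\mathbf x$. ∎
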